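# Instance-Optimal Inference on Average Treatment Effects Under Smoothness and Shape Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how short a confidence interval (CI) for the average treatment effect can be at a given regression function, if it must have finite-sample coverage over a convex class conditional on the covariates and treatments. Suppose there are $p\ge3$ continuous covariates and the class restricts the gradient, as Lipschitz and monotonicity conditions do. We construct a single CI that, at each regression function, is to first order no longer than the bounds one would obtain from noiseless outcomes. We compute the exact constant, allowing the function to be discontinuous. Under monotonicity, the CI requires no smoothness constant and no norm. It is nonetheless asymptotically at most twice as long as the fixed-length CI based on the true Lipschitz constant and the best weighted $\ell_q$ norm, and it shrinks at the $\sqrt n$ rate if only two covariates matter. Under Lipschitz smoothness alone, it asymptotically dominates the optimal fixed-length CI. Finally, for any convex class and any linear functional, we construct a one-sided CI that, under normal errors, attains the pointwise efficiency bound with constant one at all smooth interior points of the class.

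## 1 Introduction

Estimators of an average treatment effect under unconfoundedness compare treated and untreated units whose covariates are not identical, and this creates bias. Armstrong and Kolesár (2021), henceforth AK, show how to account for the bias in finite samples. The researcher specifies a convex class $\mathcal F$ for the regression function $f$, and reports a fixed-length CI (FLCI) that allows for the worst-case bias over $\mathcal F$.

The main difficulty with this approach is the choice of $\mathcal F$. Under Lipschitz smoothness, one must supply a constant and a norm. With three or more continuous covariates the bias dominates, so to first order the length of the CI reflects these choices and not the outcomes. AK show that if $\mathcal F$ is centrosymmetric, no valid CI is much shorter when $f$ is constant. They leave open how much can be gained under restrictions such as monotonicity. Behind this lies a broader question. How short can a valid CI be at each $f$, and can one procedure attain this length at all $f$ at once?

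In this paper, we answer this question with exact constants. Our main result covers classes that confine the gradient of $f$ to a convex set $K$. Lipschitz smoothness corresponds to a ball and monotonicity to an orthant. We show that the length that can be attained at $f$ is $J_K(f)n^{-1/p}$, where
$$
J_K(f)=2\,\Gamma(1+1/p)\sum_{d=0}^1\int \frac{q_{1-d}(x)}{\big[q_d(x)\operatorname{vol}\big((K-\nabla f(x,d))^\circ\big)\big]^{1/p}}\,dx. \tag{1}
$$
Here $q_d$ is the joint density of the covariates and treatment status $d$, and $^\circ$ denotes the polar set. The formula extends to functions with jumps. One CI, computable in polynomial time and valid in finite samples under sub-Gaussian errors, attains this length at every $f$. No valid CI improves on its expected length to first order, apart from the factor $1-\alpha$ gained by reporting the empty set at random.

The result has two consequences for the choice of $\mathcal F$. First, the signs of the partial derivatives can replace bounds on their size. The cost is at most a factor of two relative to an FLCI that uses the best possible bounds. Second, the impossibility of improving on the FLCI under Lipschitz smoothness is specific to constant functions. Our CI is never longer to first order, and it is strictly shorter at every other function. We also give a nonasymptotic bound under monotonicity. If $f$ depends on an unknown set of $s\ge2$ covariates, the length is of order $n^{-1/s}$.

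We then show that exact adaptation is not tied to gradient restrictions or to treatment effects. For any convex class and linear functional, a single one-sided CI is asymptotically as good as the best CI tailored to the true $f$, whenever $f$ is smooth and satisfies the restrictions strictly. This covers concavity, bounds or signs on derivatives of any order, and their combinations.

The pointwise efficiency bounds that we use go back to Pratt (1961), Donoho (1994), Low (1997), Cai and Low (2004) and Armstrong and Kolesár (2018). Our contribution is to attain them simultaneously and to evaluate them for treatment effects. The closest earlier result is that of Cai, Low and Xia (2013). For a univariate monotone or convex function at a point, they attain the bound at each function up to a constant factor, which is 14.4 for 95% CIs under monotonicity. Their guarantee is nonasymptotic, while our exact constants are asymptotic. Cai and Low (2004) adapt to collections of convex subclasses up to constant factors. Dümbgen (2003), Armstrong (2015) and Kwon and Kwon (2020a,b) use shape restrictions to adapt to smoothness when the target is a function value or a regression discontinuity parameter. Products of partial derivatives also appear in the pointwise theory of isotonic regression (Han and Zhang, 2020; Deng, Han and Zhang, 2021), where coverage is not uniform over the class. The optimality of matching for the worst case over a Lipschitz class is due to AK and Kallus (2020). To our knowledge, exact adaptation has not been obtained for average treatment effects or for general convex classes.

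Section 2 gives the model, the procedures and their finite-sample properties. Section 3 gives the asymptotic results. All proofs are in the appendices.

## 2 Setup and finite-sample results

### 2.1 Setup

Unit $i=1,\dots,n$ has covariates $x_i\in\mathcal X=(0,1)^p$, treatment $d_i\in\{0,1\}$ and outcome
$$
Y_i=f(x_i,d_i)+\varepsilon_i .
$$
We condition on the design $\{x_i,d_i\}_{i=1}^n$, and assume that the errors are independent with mean zero. Write $f_d=f(\cdot,d)$. Under unconfoundedness, the average treatment effect given the sample covariates is
$$
Lf=\frac1n\sum_{i=1}^n[f_1(x_i)-f_0(x_i)].
$$
Fix $\alpha\in(0,1/2)$. A possibly randomized CI $\mathcal C$ is *valid* over $\mathcal F$ if $P_f(Lf\in\mathcal C)\ge1-\alpha$ for all $f\in\mathcal F$, conditional on the design. Its length is $|\mathcal C|$, and the empty set has length zero. For vectors, $|\cdot|$ is the Euclidean norm and inequalities are coordinatewise. All functions are Borel.

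Let $K\subset\mathbb R^p$ be a closed convex set that contains $0$ and has nonempty interior. We assume that each partial derivative is bounded on at least one side. After reversing some covariates, this means that $K\subset[-A,\infty)^p$ for some $A\ge0$. Let $h(u)=\sup_{b\in K}b\cdot u\in[0,\infty]$ be the support function of $K$, and define
$$
\mathcal F_K=\{f:\ |f|\le B,\ \ f_d(x)-f_d(y)\le h(x-y)\text{ for all }x,y,d\}.
$$
For differentiable $f$, the second condition says that $\nabla f_d\in K$. There are two leading cases.

* If $K=\mathbb R^p_+$, then $\mathcal F_K$ consists of all nondecreasing functions bounded by $B$.
* If $K$ is the dual unit ball of a norm $\|\cdot\|_{\mathcal X}$, then $h=\|\cdot\|_{\mathcal X}$. This gives the Lipschitz restriction of AK, with the Lipschitz constant absorbed into the norm.

When working with $\mathcal F_K$, we assume that $Ee^{\lambda\varepsilon_i}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$, where $\sigma$ is known. If the outcomes lie in $[-B,B]$, one can take $\sigma=B$. Neither $B$ nor $\sigma$ enters (1).

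### 2.2 CIs under gradient restrictions

Our benchmark is the set of values of $Lf$ that would remain possible if the outcomes had no noise:
$$
I_n(f)=\{Lg:\ g\in\mathcal F_K,\ g(x_i,d_i)=f(x_i,d_i)\text{ for all }i\},\qquad W_n(f)=|I_n(f)|.
$$
Its endpoints correspond to matching each unit to whichever unit of the opposite status gives the tightest bound. These matches depend on $f$. We will try many matching rules, each of which gives a valid bound, and keep the best one in each region.

Fix a sequence $b_1=0,b_2,\dots$ in $K$ that is dense in $K$. If $K=\mathbb R^p_+$, let it begin with the elements of $\{0,1\}^p$. For $b\in K$, define the asymmetric distance
$$
\rho_b(u)=h(u)-b\cdot u\ge0 .
$$
It measures the slack in the restriction when the gradient equals $b$.

We first bound $n^{-1}\sum_if_d(x_i)$ from above. Call units with $d_i=d$ *donors* and the other units *recipients*. Given $b=b_r$, let $j(i)=i$ if $i$ is a donor. Otherwise, let $j(i)$ be the donor that minimizes $\rho_b(x_i-x_j)$, with ties broken by index. Call $i$ *matched* if $j(i)$ exists and $h(x_i-x_{j(i)})\le2B$. Set
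$$
\hat Y_i=\begin{cases}Y_{j(i)}+h(x_i-x_{j(i)})&\text{if $i$ is matched,}\\ B&\text{otherwise.}\end{cases}
$$
For every $f\in\mathcal F_K$, the bias of this imputation satisfies
$$
e_i:=E_f\hat Y_i-f_d(x_i)\in[0,4B]. \tag{2}
$$

Let $\mathcal Q_\ell$ be the partition of $\mathcal X$ into dyadic cubes of side $2^{-\ell}$. For $Q\in\mathcal Q_\ell$, define the weights $k_j=n^{-1}\#\{\text{matched }i:x_i\in Q,\ j(i)=j\}$, and let
$$
U_d(Q,r)=\frac1n\sum_{i:x_i\in Q}\hat Y_i+\sigma|k|\sqrt{2\log\frac4{\alpha\pi_{\ell r}}},\qquad \pi_{\ell r}=\frac{2^{-(p+1)\ell-1}}{r(r+1)}.
$$
The upper bound is
$$
\overline U_d=\min_{\ell\ge0:\,2^{p\ell}\le n}\ \sum_{Q\in\mathcal Q_\ell}\ \min_{r\le n+2^p}U_d(Q,r).
$$
The class is invariant under the reflection $f_d(x)\mapsto-f_d(\mathbf 1-x)$. Applying the same construction to $(-Y_i,\mathbf 1-x_i)$ and changing the sign therefore gives a lower bound $\underline U_d$. Our CI is
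$$
\mathcal C_K=[\underline U_1-\overline U_0,\ \overline U_1-\underline U_0],
$$
which is empty if the endpoints cross.

**Theorem 2.1.** *For every design, the following hold.*

*(i) $\mathcal C_K$ is valid over $\mathcal F_K$.*

*(ii) Let $\mathcal C$ be any CI that is valid over $\mathcal F_K$ for a given error distribution. Then, for every $f\in\mathcal F_K$,*
$$
P_f(I_n(f)\subset\mathcal C)\ge1-2\alpha,\qquad E_f|\mathcal C|\ge(1-\alpha)W_n(f).
$$

Part (ii) follows from the argument of Pratt (1961). It applies in particular to CIs designed with the true $f$ in mind.

### 2.3 One-sided CIs in general convex classes

Now let $\mathcal F$ be any convex class and $L$ any linear functional. Suppose that $\varepsilon_i\sim N(0,\sigma_i^2)$ with known $\sigma_i>0$. We evaluate a CI $(-\infty,\hat c]$ by $Q_\beta(\hat c,f)$, the $\beta$ quantile of $\hat c-Lf$ under $f$, for a fixed $\beta\in(\alpha,1)$. Let $z_\beta$ denote the standard normal quantile, put $\delta=z_{1-\alpha}+z_\beta$, and define
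$$
\omega(g)=\sup\Big\{Lf-Lg:\ f\in\mathcal F,\ \sum_i\frac{(f(x_i,d_i)-g(x_i,d_i))^2}{\sigma_i^2}\le\delta^2\Big\}.
$$
We assume that $\omega$ is finite on $\mathcal F$. Write $\operatorname{sd}(k)^2=\sum_ik_i^2\sigma_i^2$. The next lemma is a version of Theorem 3.1 in Armstrong and Kolesár (2018). We include a proof.

**Lemma 2.1.** *Let $g\in\mathcal F$.*

*(i) Every valid CI has $Q_\beta(\hat c,g)\ge\omega(g)$.*

*(ii) If $a+\sum_ik_iY_i$ has nonnegative bias on $\mathcal F$, then $\omega(g)\le\operatorname{bias}(g)+\delta\operatorname{sd}(k)$.*

*(iii) Equality holds in (ii) for some $(a_g,k_g)$.*

Thus $\omega(f)$ is the best performance possible at $f$, but the CI that attains it depends on $f$. To make this CI feasible, we split the noise as in Rasines and Young (2023). Draw independent $Z_i\sim N(0,\sigma_i^2)$, and for $\tau>0$ let $Y_i'=Y_i-Z_i/\tau$ and $Y_i''=Y_i+\tau Z_i$. These two samples are independent. Let $\hat g\in\mathcal F$ be an estimate based on $Y'$ that takes countably many values, and set
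$$
\hat c=a_{\hat g}+\sum_ik_{\hat g,i}Y_i''+z_{1-\alpha}\sqrt{1+\tau^2}\,\operatorname{sd}(k_{\hat g}). \tag{3}
$$
As with the dual bounds of Ji, Lei and Spector (2023), the estimate $\hat g$ has no effect on validity. Its effect on length is governed by
$$
\Lambda(f,g)=\inf\Big\{\lambda>1:\ \frac{\lambda f-g}{\lambda-1}\in\mathcal F\ \text{ and }\ \frac{\lambda g-f}{\lambda-1}\in\mathcal F\Big\}.
$$
The logarithm of $\Lambda$ is the part metric of $\mathcal F$ (Thompson, 1963; Bauer and Bear, 1969).

**Theorem 2.2.** *The CI given by (3) is valid over $\mathcal F$. If $P_f(\Lambda(f,\hat g)\le\lambda)\ge1-\eta>\beta$, then*
$$
\omega(f)\le Q_\beta(\hat c,f)\le\lambda\max\Big\{\lambda,\ \sqrt{1+\tau^2}\,\frac{z_{1-\alpha}+z_{\beta/(1-\eta)}}{\delta}\Big\}\,\omega(f).
$$

The estimation error enters multiplicatively. Consistency of $\hat g$ in the part metric therefore suffices for efficiency, however quickly $\omega(f)$ tends to zero.

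## 3 Asymptotic results

In Sections 3.1 and 3.2, the pairs $(X_i,D_i)$ are i.i.d. with $P(X_i\in dx,D_i=d)=q_d(x)\,dx$. Coverage remains conditional on the design, but expected lengths average over it.

### 3.1 Exact adaptation under gradient restrictions

We first extend (1) to all of $\mathcal F_K$. Let $H=\{u:h(u)<\infty\}$. For $\gamma\ge0$ and $v\in\mathbb R^p$, define
$$
\Psi(\gamma,v)=\operatorname{vol}\{u\in H:\ \gamma h(u)-v\cdot u\le1\}^{-1/p},
$$
with $\infty^{-1/p}=0$. This function is finite and positively homogeneous of degree one. For $v\in K$, $\Psi(1,v)=\operatorname{vol}((K-v)^\circ)^{-1/p}$.

Since $f_d(x)+A\sum_jx_j$ is bounded and nondecreasing, the distributional gradient $Df_d$ is a finite vector measure on $\mathcal X$. Let $\nu=\mathrm{Leb}+|Df_d|$, and let $\gamma$ and $v$ be the densities of $\mathrm{Leb}$ and $Df_d$ with respect to $\nu$. Define the measure $d\psi_{f_d}=\Psi(\gamma,v)\,d\nu$, and put
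$$
J_K(f)=2\,\Gamma(1+1/p)\sum_{d=0}^1\int_{\mathcal X}q_{1-d}\,q_d^{-1/p}\,d\psi_{f_d}.
$$
This equals (1) when each $Df_d$ is absolutely continuous, as it is for Lipschitz $f$. Under monotonicity, $\Psi(\gamma,v)=(p!\prod_jv_j)^{1/p}$. In that case $J_K$ integrates the geometric mean of the partial derivatives, and jumps contribute surface integrals.

**Theorem 3.1.** *Let $p\ge3$, and let $q_0,q_1$ be continuous and positive on $[0,1]^p$. For every $f\in\mathcal F_K$ with $\sup|f|<B$,*
$$
n^{1/p}\,EW_n(f)\to J_K(f)\qquad\text{and}\qquad n^{1/p}\,E_f\big(|\mathcal C_K|-W_n(f)\big)^+\to0 .
$$
*Consequently, $\limsup_n n^{1/p}E_f|\mathcal C_K|\le J_K(f)$, and*
$$
n^{1/p}\inf_{\mathcal C\text{ valid}}E_f|\mathcal C|\to(1-\alpha)J_K(f).
$$

Each outcome carries noise of constant order, and no individual best match can be identified. Nonetheless, the noise costs nothing to first order. The factor $1-\alpha$ in the infimum comes from running $\mathcal C_K$ at a higher confidence level and replacing it with the empty set at random. By Theorem 2.1, any valid CI is at least $W_n(f)$ long with probability at least $1-2\alpha$.

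We now compare $\mathcal C_K$ with FLCIs, meaning CIs whose length depends only on the design.

**Corollary 3.1.** *Let $p$ and $q_d$ be as in Theorem 3.1. Let $K_0$ be the dual unit ball of a norm $\|\cdot\|_{\mathcal X}$, let $B\ge\sup_{x,y\in\mathcal X}\|x-y\|_{\mathcal X}$, and put $J^*=J_{K_0}(0)$.*

*(i) The shortest FLCI that is valid over $\mathcal F_{K_0}$ has expected length $(J^*+o(1))n^{-1/p}$. Moreover, $\sup_{f\in\mathcal F_{K_0}}E_f|\mathcal C_{K_0}|\le(J^*+o(1))n^{-1/p}$.*

*(ii) For $f\in\mathcal F_{K_0}$, $J_{K_0}(f)<J^*$ unless $f_0$ and $f_1$ are both constant.*

*(iii) Suppose that the norm is invariant to sign changes of the coordinates, and that $f\in\mathcal F_{K_0}$ is nondecreasing. Then $J_{\mathbb R^p_+}(f)\le2J^*$. Equality holds if $\|u\|_{\mathcal X}=\sum_ja_j|u_j|$ and $\nabla f_0=\nabla f_1=a$.*

*(iv) For a general $K$, $J_K$ vanishes at constant functions if and only if $K$ restricts the sign of some directional derivative, that is, $0\in\partial K$.*

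To illustrate, take the weighted $\ell_1$ norm used in AK's application, so that $a_j$ bounds the $j$th partial derivative. Suppose that the true derivatives are $\kappa a_j$, with $\kappa\in[0,1]$. Formula (1) gives the following limiting lengths, relative to the optimal Lipschitz FLCI.

| Restriction imposed | $K$ | $J_K(f)/J^*$ |
|---|---|---|
| Bounds only | $\prod_j[-a_j,a_j]$ | $1-\kappa^2$ |
| Signs only | $\mathbb R_+^p$ | $2\kappa$ |
| Both | $\prod_j[0,a_j]$ | $2\kappa(1-\kappa)$ |

In particular, signs alone beat the FLCI whenever the stated bounds exceed the true slopes by more than a factor of two.

**Remark 3.1** (Relation to adaptation bounds). AK's bounds concern performance at functions that are constant in $x$, where Corollary 3.1 agrees with them. Under Lipschitz smoothness the gains occur at steep functions, because the restriction then leaves little room for deviations between design points. These gains rely on the restriction being correct.

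**Remark 3.2** (Role of $B$). If $K$ is bounded and both treatment groups are nonempty, $\mathcal C_K$ does not depend on $B$ once $B\ge\sup_{x,y\in\mathcal X}h(x-y)$. It is then valid with no bound on $|f|$, and hence over AK's Lipschitz class.

### 3.2 Uniform bounds under monotonicity

The limit in Theorem 3.1 is pointwise in $f$, and it does not give the rate when $J_K(f)=0$. Under monotonicity, the same CI satisfies a uniform bound.

**Theorem 3.2.** *Let $K=\mathbb R^p_+$, $2\le s\le p$, $n\ge2$ and $0<c_0\le q_d\le1/c_0$. Suppose that $f\in\mathcal F_K$, and that each $f_d$ depends on at most $s$ coordinates and satisfies $\sup f_d-\inf f_d\le V$. Then*
$$
E_f|\mathcal C_K|\le C\Big(\frac\sigma{\sqrt n}+\frac V{n^{1/s}}+\frac{B(\log n)^{p-1}}n\Big).
$$
*Conversely, suppose that the errors are $N(0,\sigma^2)$ and $\max(V,\sigma/\sqrt n)\le B/2$. At $f_0=f_1=V\sum_{j\le s}x_j/s$, every valid CI has expected length at least $c(\sigma n^{-1/2}+Vn^{-1/s})$. The constants $c,C>0$ depend only on $p$, $\alpha$ and $c_0$.*

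The CI does not use $V$, $s$ or the identity of the relevant covariates. When $s=2$, it shrinks at the $\sqrt n$ rate in every dimension. In contrast, under Lipschitz smoothness, AK's Theorem 4.1 rules out any rate faster than $n^{-1/p}$ even at $f=0$.

### 3.3 Exact adaptation in general convex classes

We return to the setting of Section 2.3. Let $\mathcal F$ be a fixed convex class of functions on $\mathcal X\times\{0,1\}$. The functional $L$ may change arbitrarily with $n$, provided that $\omega$ is finite.

Let $\|f\|_{C^m}$ be the largest supremum norm of the partial derivatives of $f_0$ and $f_1$ of order at most $m$. Call $f$ an *interior point of order* $m\ge1$ if $f_0,f_1\in C^m([0,1]^p)$ and $\mathcal F$ contains a $C^m$ ball around $f$. For example, let $\mathcal F$ consist of the concave functions bounded by $B$. Then $f$ is an interior point of order two if $\sup|f|<B$ and its Hessians are continuous and negative definite on $[0,1]^p$.

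Set $\tau=1/\log n$, $N=\lceil\log n\rceil$ and $M=\lceil e^{\sqrt{\log n}}\rceil$. For each $d$ and each point of the grid $\{0,1/N,\dots,1\}^p$, average $Y_i'$ over the $M$ nearest units with $d_i=d$, and round to the nearest multiple of $1/n$. Let $\tilde g_d$ be the tensor-product Bernstein polynomial of degree $N$ with these coefficients. Let $\hat g=\tilde g$ if $\tilde g\in\mathcal F$, and let $\hat g$ be a fixed element of $\mathcal F$ otherwise.

**Theorem 3.3.** *Suppose that the $\sigma_i$ are uniformly bounded. Suppose also that, for some $c>0$, the distance from $x$ to the $M$th nearest unit in each treatment group is $O(n^{-c})$ uniformly in $x\in[0,1]^p$. Then the CI (3) is valid over $\mathcal F$. For every $m$, every interior point $f$ of order $m$, and every sequence $f_n\to f$ in $C^m$,*
$$
Q_\beta(\hat c,f_n)\le(1+o(1))\inf_{\tilde c\text{ valid}}Q_\beta(\tilde c,f_n).
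$$

The design condition holds almost surely under i.i.d. sampling with $q_d$ bounded away from zero. The theorem applies in every dimension, whether or not $\sqrt n$-inference is possible. Because it holds along sequences, the gain is not confined to a shrinking neighborhood of $f$. Relative to Theorem 3.1, it allows any convex class and any functional, but it is one-sided and requires normal errors and a smooth interior $f$.

## Appendix A Proofs for finite-sample results

### A.1 Proof of Theorem 2.1

By (2) and the sub-Gaussian tail bound, $U_d(Q,r)<n^{-1}\sum_{x_i\in Q}f_d(x_i)$ with probability at most $\alpha\pi_{\ell r}/4$. The $\pi_{\ell r}$ sum to one over all $\ell$, $Q\in\mathcal Q_\ell$ and $r$. Hence each of the four bounds $\overline U_d,\underline U_d$ fails with probability at most $\alpha/4$. This proves (i).

For (ii), use the extension of McShane (1934),
$$
\overline f_d(x)=\min\Big\{B,\ \min_{j:d_j=d}[f_d(x_j)+h(x-x_j)]\Big\}.
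$$
Since $h$ is nonnegative and subadditive, $\overline f_d$ satisfies the restrictions. It equals $f_d$ at the donors, and it is the largest function with these two properties. Reflection gives the smallest such function, $\underline f_d$. By convexity, $I_n(f)$ is a closed interval, and
$$
W_n(f)=\sum_d(\overline G_d+\underline G_d),\qquad\overline G_d=\frac1n\sum_i(\overline f_d-f_d)(x_i),\quad\underline G_d=\frac1n\sum_i(f_d-\underline f_d)(x_i). \tag{4}
$$
Each $\theta\in I_n(f)$ equals $Lg$ for some $g\in\mathcal F_K$ that generates the same distribution of the data as $f$. Therefore $P_f(\theta\in\mathcal C)\ge1-\alpha$. Applying this to the two endpoints gives the first claim, and integrating over $\theta$ gives the second. ∎

### A.2 Proof of Lemma 2.1

Write $k\cdot f=\sum_ik_if(x_i,d_i)$.

(i) Let $f$ be feasible in the definition of $\omega(g)$, and let $f'=g+\theta(f-g)$ with $\theta\in(0,1)$. The event $\{\hat c<Lf'\}$ has probability at most $\alpha$ under $f'$. By the Neyman–Pearson lemma, it has probability at most $\Phi(\theta\delta-z_{1-\alpha})<\beta$ under $g$. Hence $Q_\beta(\hat c,g)\ge\theta(Lf-Lg)$. Take the supremum over $\theta$ and $f$.

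(ii) For feasible $f$,
$$
Lf-Lg\le a+k\cdot f-Lg=\operatorname{bias}(g)+k\cdot(f-g)\le\operatorname{bias}(g)+\delta\operatorname{sd}(k).
$$

(iii) The following convex subsets of $\mathbb R^{n+1}$ are disjoint:
$$
\big\{((f(x_i,d_i))_i,r):f\in\mathcal F,\ r\le Lf\big\},\qquad\Big\{(y,r):\sum_i\frac{(y_i-g(x_i,d_i))^2}{\sigma_i^2}<\delta^2,\ r>Lg+\omega(g)\Big\}.
$$
So some nonzero functional $cr-k\cdot y$ is no larger on the first set than on the second. Letting $r\to\infty$ shows that $c\ge0$. If $c=0$, then $k\cdot y\le k\cdot g$ on a neighborhood of $(g(x_i,d_i))_i$, which forces $k=0$. We may thus take $c=1$, and then
$$
a:=\sup_{f\in\mathcal F}(Lf-k\cdot f)\le Lg+\omega(g)-k\cdot g-\delta\operatorname{sd}(k).
$$
This $(a,k)$ has nonnegative bias and satisfies the reverse of the inequality in (ii). ∎

### A.3 Proof of Theorem 2.2

Let $\operatorname{bias}_g$ be the bias function of $(a_g,k_g)$. Conditional on $\hat g=g$, the variable $\hat c-Lf$ is distributed as
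$$
\operatorname{bias}_g(f)+\sqrt{1+\tau^2}\,\operatorname{sd}(k_g)(z_{1-\alpha}+Z),\qquad Z\sim N(0,1).
$$
This gives validity, and Lemma 2.1(i) gives the lower bound.

If $\phi$ is affine and nonnegative on $\mathcal F$, evaluating it at the two points in the definition of $\Lambda$ shows that
$$
\Lambda(f,g)\le\lambda\quad\Longrightarrow\quad\phi(f)\le\lambda\phi(g)\ \text{ and }\ \phi(g)\le\lambda\phi(f).
$$
Suppose that $\Lambda(f,g)\le\lambda$, and let $\lambda'$ be the maximum in the statement of the theorem. Take $\phi=\operatorname{bias}_g$. With conditional probability at least $\beta/(1-\eta)$,
$$
\hat c-Lf\le\lambda'[\operatorname{bias}_g(g)+\delta\operatorname{sd}(k_g)]=\lambda'\omega(g).
$$
Next take $\phi=\operatorname{bias}_f$. By Lemma 2.1(ii) and (iii),
$$
\omega(g)\le\operatorname{bias}_f(g)+\delta\operatorname{sd}(k_f)\le\lambda\,\omega(f).
$$
Hence $\hat c-Lf\le\lambda\lambda'\omega(f)$ with unconditional probability at least $\beta$. ∎

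## Appendix B Proofs for asymptotic results

### B.1 Notation and preliminaries

In Sections B.1–B.3, the assumptions of Theorem 3.1 hold and $d$ is fixed. Write $f=f_d$, $q=q_d$, $w=q_{1-d}$ and $t=n^{-1/p}$, and extend $q$ and $w$ by zero outside $\mathcal X$. Let
$$
\Gamma_p=\Gamma(1+1/p),\qquad J_d=\Gamma_p\int wq^{-1/p}\,d\psi_f,
$$
so that $J_K=2(J_0+J_1)$. Constants $c,C>0$ do not depend on $n$. Note that $\gamma+|v|=1$ holds $\nu$-almost everywhere, and that $h(u)\le A\sum_j|u_j|$ for $u\le0$.

For $a\in\mathbb R$ and $u\in\mathbb R^p$, define
$$
\Delta^t_{a,u}(x)=a+\frac{f(x-tu)-f(x)}t,\qquad\mu_{a,u}=a\,\mathrm{Leb}-u\cdot Df .
$$
If $\varphi$ is bounded and vanishes unless both $x$ and $x-tu$ lie in $\mathcal X$, then
$$
\int\varphi\,\Delta^t_{a,u}\,dx=\int_0^1\!\!\int_{\mathcal X}\varphi(z+stu)\,\mu_{a,u}(dz)\,ds. \tag{5}
$$
For smooth $f$, this is the fundamental theorem of calculus. Mollifying $f$ gives (5) for continuous $\varphi$ with compact support in $\mathcal X\cap(\mathcal X+tu)$. Both sides are integrals against finite measures, so the general case follows.

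For $u\in H$ and $a=h(u)$, we write $\Delta^t_u$ and $\mu_u$. The restriction on $f$ says that $\Delta^t_u\ge0$. Letting $t\to0$ in (5) gives $\mu_u\ge0$. The density of $\mu_u$ with respect to $\nu$ is
$$
\rho^z(u)=\gamma(z)h(u)-v(z)\cdot u .
$$
Set $\rho^z=\infty$ outside $H$. Using a countable dense subset of $\{(u,h(u)):u\in H\}$, we see that for $\nu$-almost every $z$, $\rho^z(u)\ge0$ for all $u$ simultaneously.

Let $\Pi_\lambda$ be a Poisson process on $\mathbb R^p$ with intensity $\lambda$. By homogeneity, $\{\rho^z\le r\}$ has volume $r^p\Psi(\gamma,v)^{-p}$. Integrating the probability that this set contains no point of the process gives
$$
E\inf_{u\in\Pi_\lambda}\rho^z(u)=\Gamma_p\lambda^{-1/p}\Psi(\gamma(z),v(z)). \tag{6}
$$

### B.2 Lower bound for the noiseless interval

Because $f$ may have a singular part, we cannot argue by differentiating it pointwise. The following lemma replaces this step. For indicator functions, related limits were obtained by Kiderlen and Rataj (2018).

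**Lemma B.1.** *For any finite family $(a_m,u_m)$ and any continuous $\varphi\ge0$ with compact support in $\mathcal X$,*
$$
\liminf_{t\to0}\int\varphi\,\big(\min_m\Delta^t_{a_m,u_m}\big)^+dx\ \ge\ \int\varphi\,\big(\min_m[\gamma a_m-v\cdot u_m]\big)^+d\nu .
$$

*Proof.* Write $\Delta_m=\Delta^t_{a_m,u_m}$ and $g_m=\gamma a_m-v\cdot u_m$. By (5), $\int\varphi\Delta_m\,dx\to\int\varphi g_m\,d\nu$. Also,
$$
(\Delta_m-\Delta_l)(x)=\Delta^t_{a_m-a_l,\,u_m-u_l}(x-tu_l).
$$
So, by (5), $(\Delta_m-\Delta_l)\,dx$ is locally an average of translates of $(g_m-g_l)\,d\nu$ by vectors of length $O(t)$. Its positive part is at most the same average of translates of $(g_m-g_l)^+d\nu$. Therefore
$$
\limsup_{t\to0}\int\varphi(\Delta_m-\Delta_l)^+dx\le\int\varphi(g_m-g_l)^+d\nu .
$$

Let $\chi_m\ge0$ be continuous with $\sum_m\chi_m\le1$. Then
$$
(\min_m\Delta_m)^+\ge\sum_m\chi_m\Big[\Delta_m-\sum_l(\Delta_m-\Delta_l)^+\Big].
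$$
Applying the two limits with $\varphi\chi_m$ in place of $\varphi$ shows that the left side in the lemma is at least
$$
\sum_m\int\varphi\chi_m\Big[g_m-\sum_l(g_m-g_l)^+\Big]d\nu .
$$
Let $\chi_m$ converge in $L^1(\nu)$ to the indicator of the set where $g_m>0$ and $m$ is the first index attaining $\min_lg_l$. This is possible because these sets are disjoint and $\nu$ is a finite Borel measure. ∎

**Lemma B.2.** $\liminf_nE\overline G_d/t\ge J_d$.

*Proof.* Consider a recipient at $x$, and write the donor locations as $x-tu$. Then $(\overline f-f)(x)/t$ is the minimum of $(B-f(x))/t$ and of $\Delta^t_u(x)$ over donors with $u\in H$. Fix $R>0$, restrict $x$ to a compact subset of $\mathcal X$, and take $n$ large.

We first replace all donors with $|u|\ge R$ by a finite nonrandom family. Suppose $u\in H$ and $|u|\ge R$, and let $u^\circ=Ru/|u|$. By homogeneity of $h$,
$$
\Delta^t_u(x)=\Delta^t_{u^\circ}(x)+\Delta^t_{u-u^\circ}(x-tu^\circ)\ge\Delta^t_{u^\circ}(x).
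$$
Let $u'=\lceil u^\circ\rceil$, rounding each coordinate up. Since $x-tu'\le x-tu^\circ$, we have $f(x-tu^\circ)\ge f(x-tu')-Apt$. Hence $\Delta^t_{u^\circ}\ge\Delta^t_{a(u'),u'}$, where
$$
a(u')=\inf\{h(y):y\in H,\ |y|=R,\ \lceil y\rceil=u'\}-Ap .
$$
The pairs $(a(u'),u')$ form a finite nonempty family $\mathcal V_R$. Let $\theta(z)=\inf_{|u|=1}\rho^z(u)$. Each member of the family satisfies
$$
\gamma a(u')-v\cdot u'\ge R\theta-Ap-\sqrt p . \tag{7}
$$
Since $\sup f<B$, each member also satisfies $\Delta^t_{a(u'),u'}(x)\le(B-f(x))/t$ for large $n$. Finally, $\overline f\ge f$. It follows that $(\overline f-f)(x)/t$ is at least the positive part of the minimum of $\Delta^t$ over $\mathcal V_R$ and over the donors in $H_R=H\cap\{|u|<R\}$.

The event that exactly $m$ donors lie in $H_R$, at positions $u_1,\dots,u_m$, has density
$$
\binom{n-1}m\prod_{l=1}^m\frac{q(x-tu_l)}n\,\Big(1-\frac1n\int_{H_R}q(x-tu)\,du\Big)^{n-1-m}.
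$$
Its ratio to the Poisson density $q(x)^me^{-q(x)\operatorname{vol}(H_R)}/m!$ tends to one, uniformly in $x$ on compact sets.

Let $\chi:\mathcal X\to[0,1]$ be continuous with compact support. For fixed $(m,u_1,\dots,u_m)$, apply Lemma B.1 with $\varphi$ equal to $\chi w$ times the Poisson density. Then integrate over $(m,u_1,\dots,u_m)$ using Fatou's lemma. With (7), this gives
$$
\liminf_n\frac{E\overline G_d}t\ge\int\chi w\;E\min\Big\{\inf_{u\in\Pi_{q(z)}}\rho^z(u),\ (R\theta(z)-Ap-\sqrt p)^+\Big\}\,\nu(dz).
$$
Let $R\to\infty$ and $\chi\uparrow1$. Where $\theta>0$, the expectation increases to (6) with $\lambda=q(z)$. Where $\theta=0$, the set $\{\rho^z\le1\}$ is convex and unbounded, and it has nonempty interior. Its volume is then infinite, so $\Psi=0$. The result follows by monotone convergence. ∎

### B.3 Bias and variance of the matching rules

Fix $b$ in the interior of $K$. Then
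$$
c|u|\le\rho_b(u)\ \text{ and }\ h(u)\le C\rho_b(u)\ \text{ for all }u,\qquad\rho_b(u)\le C|u|\ \text{ for }u\le0. \tag{8}
$$
Let $V_b=\operatorname{vol}\{\rho_b\le1\}\in(0,\infty)$. By homogeneity, the finite level sets of $\rho_b$ are Lebesgue null. The minimizer $\xi_b$ of $\rho_b$ over $\Pi_1$ is therefore almost surely unique, with density $\exp(-V_b\rho_b(u)^p)$. Define
$$
T_b(z)=E\rho^z(\xi_b).
$$
By (8), $T_b$ is bounded.

To handle the boundary, fix $\zeta\in(0,1)$ and let
$$
\mathcal X_t=\{x\in\mathcal X:\ \min_j(1-x_j)\ge\zeta t,\ \max_j(1-x_j)\ge\sqrt t\}.
$$
Since $p\ge3$,
$$
\operatorname{vol}(\mathcal X\setminus\mathcal X_t)\le p\zeta t+t^{p/2}=p\zeta t+o(t). \tag{9}
$$
Let $S(x,r)=\{y\in\mathcal X:\rho_b(x-y)<tr\}$. By (8), it contains an open box with sides $\min(ctr,1-x_j)$, where we may take $c\le1$. If $x\in\mathcal X_t$ and $1\le r\le t^{-1/2}$, one side equals $ctr$ and the others are at least $t\min(c,\zeta)$. The box then has volume at least a constant times $r/n$. Hence, for $n\ge3$, $x\in\mathcal X_t$ and $0\le r\le t^{-1/2}$,
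$$
\Big(1-\int_{S(x,r)}q\Big)^{n-2}\le C_\zeta e^{-c_\zeta r}. \tag{10}
$$

**Lemma B.3.** *Let $R\subset\mathcal X$ be a Borel set with closure $\overline R$ in $\mathcal X$. The biases (2) of the rule $b$ satisfy*
$$
\limsup_n\frac1tE\Big[\frac1n\sum_{i:X_i\in R}e_i\Big]\le\int_{\overline R}wq^{-1/p}\,T_b\,d\nu .
$$

*Proof.* Donors have $e_i=0$. For a recipient at $x$, write the location of $j(i)$ as $x-tu$. As in Abadie and Imbens (2006), we work with the density of $u$, which on $H$ equals
$$
\kappa_n(x,u)=\frac{n-1}n\,q(x-tu)\Big(1-\int_{S(x,\rho_b(u))}q\Big)^{n-2}.
$$
If $\rho_b(u)<t^{-1/2}$, then $h(tu)\le C\sqrt t$. For large $n$, the unit is then matched and $e_i=t\Delta^t_u(x)$. In all cases, $e_i\le4B$. By (9) and (10), the quantity in the lemma is at most
$$
C\zeta+o(1)+\int_{\rho_b(u)<t^{-1/2}}\int\varphi_{n,u}(x)\Delta^t_u(x)\,dx\,du,\qquad\varphi_{n,u}=1_{R\cap\mathcal X_t}\,w\,\kappa_n(\cdot,u),
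$$
where $C$ does not depend on $\zeta$.

By (5), the inner integral equals $\int_0^1\int\varphi_{n,u}(z+stu)\,\mu_u(dz)\,ds$. By (8) and (10), $\mu_u(\mathcal X)\le C\rho_b(u)$ and $\varphi_{n,u}\le C_\zeta e^{-c_\zeta\rho_b(u)}$. The product of these two bounds is integrable over $H$. For each $z\in\mathcal X$, $s\in[0,1]$ and $u\in H$, continuity of $q$ and $w$ gives
$$
\limsup_n\varphi_{n,u}(z+stu)\le1_{\overline R}(z)\,w(z)q(z)\,e^{-q(z)V_b\rho_b(u)^p}.
$$
Since $\mu_u\ge0$, the reverse Fatou lemma bounds the upper limit of the double integral by
$$
\int_{\overline R}w\int_H\rho^z(u)\,q\,e^{-qV_b\rho_b(u)^p}\,du\,d\nu=\int_{\overline R}wq^{-1/p}T_b\,d\nu .
$$
Let $\zeta\to0$. ∎

**Lemma B.4.** *For a fixed cube $Q$, the weights of the rule $b$ satisfy $E|k|=o(t)$.*

*Proof.* Write $k=k'+k''$, where $k'$ counts the matched units with $|X_i-X_{j(i)}|\le t\log^2n$. Two such units with the same donor lie within $2t\log^2n$ of each other. So $n^2|k'|^2$ is at most the number of ordered pairs $(i,i')$, including $i=i'$, within this distance. This number has expectation $O(n\log^{2p}n)$. Thus $E|k'|=O(n^{-1/2}\log^pn)=o(t)$, since $p\ge3$.

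Next, $|k''|\le\sum_jk_j''$, which is the fraction of units matched at a larger distance. By (8)–(10), its expectation is at most $C\zeta t+o(t)$. Let $\zeta\to0$. ∎

**Lemma B.5.** *For every $\eta>0$, there is a level $\ell$ and an assignment of an interior point $b_{r(Q)}$ of $K$ to each $Q\in\mathcal Q_\ell$ with the following property. If the units in $Q$ use the rule $b_{r(Q)}$, then*
$$
\limsup_n\frac1tE\Big[\frac1n\sum_ie_i\Big]\le J_d+\eta .
$$

*Proof.* Let $\mathcal B$ be the set of those $b_r$ that lie in the interior of $K$. We first show that, $\nu$-almost everywhere,
$$
\inf_{b\in\mathcal B}T_b(z)\le\Gamma_p\Psi(\gamma(z),v(z)). \tag{11}
$$
Fix $z$ with $\rho^z\ge0$, an open ball $O\subset K$, and $\epsilon>0$. For $b'\in O$, let $b=(v+\epsilon b')/(\gamma+\epsilon)$. On $H$,
$$
(\gamma+\epsilon)\rho_b=\rho^z+\epsilon\rho_{b'}\ge0,
$$
which implies that $b\in K$. These points $b$ form an open subset of $K$, so one of them belongs to $\mathcal B$. For this point,
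$$
T_b(z)\le(\gamma+\epsilon)E\rho_b(\xi_b)\le E\inf_{u\in\Pi_1}\big[\rho^z(u)+\epsilon(h(u)+C|u|)\big],
$$
where $C=\sup_{b'\in O}|b'|$. The right side is finite, and it decreases to (6) with $\lambda=1$ as $\epsilon\downarrow0$. This proves (11).

By (11) and dominated convergence, there is a finite set $\mathcal B_0\subset\mathcal B$ and a Borel partition $\{E_b\}_{b\in\mathcal B_0}$ of $\mathcal X$ such that
$$
\sum_{b\in\mathcal B_0}\int_{E_b}wq^{-1/p}T_b\,d\nu\le J_d+\eta/2 .
$$
Choose compact sets $E_b'\subset E_b$ such that the remainder $E''=\mathcal X\setminus\bigcup_bE_b'$ satisfies $\sum_{b\in\mathcal B_0}\int_{E''}wq^{-1/p}T_b\,d\nu\le\eta/2$.

For large $\ell$, the closure of each cube in $\mathcal Q_\ell$ meets at most one $E_b'$. Assign that $b$ to the cube, and assign any element of $\mathcal B_0$ if it meets none. The union $R_b$ of the cubes assigned $b$ then satisfies $\overline R_b\subset E_b'\cup E''$. Apply Lemma B.3 to each $R_b$ and sum. ∎

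### B.4 Proof of Theorem 3.1

Take the assignment in Lemma B.5. The conditional mean of $\hat Y_i$ is one of the terms in the minimum that defines $\overline f_d(X_i)$. Hence $n^{-1}\sum_ie_i\ge\overline G_d$. Since $\eta$ is arbitrary, Lemmas B.2 and B.5 give $E\overline G_d/t\to J_d$.

For large $n$, the assignment is among those over which $\overline U_d$ minimizes. Let $k^Q$ be its weights in the cube $Q$. Then
$$
\Big(\overline U_d-\frac1n\sum_i\overline f_d(X_i)\Big)^+\le\Big(\frac1n\sum_ie_i-\overline G_d\Big)+\sum_{Q\in\mathcal Q_\ell}\big(|k^Q\cdot\varepsilon|+C\sigma|k^Q|\big).
$$
The first term on the right has expectation at most $(\eta+o(1))t$. Conditional on the design, $E|k^Q\cdot\varepsilon|\le\sigma|k^Q|$, so the second term has expectation $o(t)$ by Lemma B.4. Since $\eta$ is arbitrary, the left side has expectation $o(t)$.

Reflection carries $Df_d$, $q_0$ and $q_1$ to their images under $x\mapsto\mathbf 1-x$, so it leaves $J_d$ unchanged. The same conclusions therefore hold for $\underline G_d$ and $\underline U_d$. Summing the four terms in (4) gives the first two limits in the theorem, and hence the bound on $E_f|\mathcal C_K|$.

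The lower bound on the infimum follows from Theorem 2.1(ii). For the upper bound, take $\alpha'\in(0,\alpha)$. Report $\mathcal C_K$ at level $1-\alpha'$ with probability $(1-\alpha)/(1-\alpha')$, and report the empty set otherwise. This CI is valid. Let $n\to\infty$ and then $\alpha'\to0$. ∎

### B.5 Proof of Corollary 3.1

(i) By Theorem 2.1(ii), a valid FLCI contains $I_n(0)$ with positive probability under $f=0$. Its length is therefore at least $W_n(0)$, and $EW_n(0)=(J^*+o(1))n^{-1/p}$.

Conversely, $\mathcal C_{K_0}$ is contained in the valid CI that uses only $\ell=0$ and $b_1=0$. Since $h$ is even, the upper and lower bounds of this CI use the same matches, so the outcomes cancel in its length. It is thus an FLCI, with length $W_n(0)$ plus multiples of $\sigma|k|$ for the two values of $d$. Lemma B.4 gives both claims.

(ii) For $v\in K_0$, homogeneity and evenness of $h$ give
$$
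\Psi(1,v)^{-p}=\frac1{p!}\int e^{-h(u)+v\cdot u}\,du=\frac1{p!}\int e^{-h(u)}\cosh(v\cdot u)\,du .
$$
Hence $\Psi(1,v)<\Psi(1,0)$ for $v\ne0$. A nonconstant Lipschitz function has a nonzero gradient on a set of positive measure.

(iii) Almost everywhere, $v=\nabla f_d(x)$ lies in $K_0\cap\mathbb R^p_+$. Sign invariance gives $\|u\|_{\mathcal X}\ge\sum_jv_j|u_j|$. Therefore
$$
\operatorname{vol}\{\|u\|_{\mathcal X}\le1\}^{-1/p}\ge\tfrac12\Big(p!\prod_jv_j\Big)^{1/p},
$$
with equality in the stated case. Integrate this inequality.

(iv) The set $\{h\le1\}$ is convex with nonempty interior. It has infinite volume if and only if it is unbounded, which holds if and only if $0\in\partial K$. ∎

### B.6 Proof of Theorem 3.2

Constants here depend only on $p$, $\alpha$ and $c_0$. For the upper bound we may assume $n\ge4$, since $e_i\le4B$ and $|k|\le1$. Fix $d$, and let $S$ be a set of $s$ coordinates that determine $f_d$. Use $\ell=0$, and let $b$ be the indicator vector of $S$. A recipient at $x$ is then matched to the donor $y\ge x$ that minimizes $R=\sum_{j\in S}(y_j-x_j)$. If there is no such donor, set $R=\infty$. By reflection, it suffices to bound $E[n^{-1}\sum_ie_i]+\sigma E|k|$.

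*Bias.* A recipient at $x$ is unmatched with probability at most $\exp(-cn\prod_j(1-x_j))$. A product of $p$ independent uniform variables has density $\log^{p-1}(1/z)/(p-1)!$. Unmatched units therefore contribute at most $CB(\log n)^{p-1}/n$.

View $f_d$ as a function on $(0,1)^s$. Extend it to a nondecreasing function $F$ on $(0,\infty)^s$ by setting it equal to $\sup f_d$ elsewhere. A matched recipient has $e_i\le F(x_S+R\mathbf 1)-F(x_S)$. This bound is nondecreasing in $R$, and it is constant for $R\ge r_0:=\min_{j\in S}(1-x_j)$. Let $P_x=\prod_{j\notin S}(1-x_j)$. For $r\le r_0$,
$$
P(R>r)\le\exp(-cnP_xr^s).
$$
In bounding the expectation, we may therefore replace $R$ by a variable $R^*$ whose survival function equals the right side for all $r$. The law of $R^*$ does not depend on $x_S$. Comparing the integrals of $F-\inf F$ over the unit cube and its translate gives
$$
\int_{(0,1)^s}[F(x_S+r\mathbf 1)-F(x_S)]\,dx_S\le sVr .
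$$
Matched units thus contribute at most $CV\int(nP_x)^{-1/s}dx\le CVn^{-1/s}$, where we use $s\ge2$.

*Variance.* Let $N_j$ be the number of recipients matched to donor $j$, so that $n^2|k|^2=\sum_{j:D_j=d}(1+N_j)^2$. A recipient at $x\le y$ can be matched to a donor at $y$ only if no donor lies in
$$
\mathcal R(x,y)=\Big\{z\in\mathcal X:\ z\ge x,\ \sum_{l\in S}z_l<\sum_{l\in S}y_l\Big\}.
$$
Two recipients can both be matched to it only if no donor lies in the union of their two regions. The volume of the union is at least the average of the two volumes. Bounding the first two factorial moments of $N_j$ in this way gives
$$
E[N_j^2\mid X_j=y,D_j=d]\le C\,[\mathcal I(y)+\mathcal I(y)^2],\qquad\mathcal I(y)=n\int_{x\le y}e^{-cn\operatorname{vol}\mathcal R(x,y)}\,dx .
$$

Let $u=y-x$ and $\delta_l=1-y_l$, and let $l^*$ maximize $u_l$ over $l\in S$. The region $\mathcal R(x,y)$ contains an open box with sides $\min(u_{l^*},\delta_l+u_l)/s$ for $l\in S$, and $\delta_l+u_l$ for $l\notin S$. Split the integral according to $l^*$ and the set $T=\{l\in S\setminus\{l^*\}:u_{l^*}\le\delta_l+u_l\}$. On each piece,
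$$
\operatorname{vol}\mathcal R(x,y)\ge s^{-s}\,u_{l^*}^{1+\#T}\prod_{l\notin T\cup\{l^*\}}(\delta_l+u_l).
$$
Integrate each $u_l$ with $l\in T$ over $[0,u_{l^*}]$, and then integrate $u_{l^*}$ over $(0,\infty)$. Including the factor $n$, the result is at most $C\prod_{l\notin T\cup\{l^*\}}(\delta_l+u_l)^{-1}$. Integrating each remaining $u_l$ over $[0,y_l]$ gives
$$
\mathcal I(y)\le C\prod_{l=1}^p\big(1+\log(1/\delta_l)\big).
$$
The right side is square integrable in $y$, so $E|k|^2\le C/n$. This proves the upper bound.

*Lower bound.* At the stated $f$, a recipient at $x$ has $(\overline f_d-f_d)(x)\ge V\min(1,R/s)$. A union bound gives $P(R\le r)\le Cnr^s$. Hence $EW_n(f)\ge cVn^{-1/s}$, and Theorem 2.1(ii) applies.

Next, for $\theta\in[0,\sigma/\sqrt n]$, the function $f(x,d)+\theta d$ lies in $\mathcal F_K$ and has treatment effect $Lf+\theta$. Its mean vector is within Euclidean distance $\sigma$ of that of $f$. By the Neyman–Pearson lemma, $P_f(Lf+\theta\in\mathcal C)\ge\Phi(z_{1-\alpha}-1)$. Integrating over $\theta$ gives $E_f|\mathcal C|\ge c\sigma/\sqrt n$. ∎

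### B.7 Proof of Theorem 3.3

Let $\mathsf B_N$ be the tensor-product Bernstein operator, and let $\iota$ be a multi-index of order $|\iota|\le m$. By the standard differentiation formula, $\partial^\iota\mathsf B_Ng(x)$ is the product of two terms. The first is a constant that is at most one and tends to one. The second is an average, with Bernstein weights, of $N^{|\iota|}$ times the forward differences of $g$ of order $\iota$ on the grid.

For $g\in C^m$, each scaled difference is an average of $\partial^\iota g$ over a box with sides at most $m/N$. The weights concentrate within $O(N^{-1/2})$ of $x$, uniformly in $x$. It follows that $\mathsf B_N$ is a contraction on $C^m$, and that $\mathsf B_Ng\to g$ in $C^m$. In particular, $\|\mathsf B_Nf_n-f_n\|_{C^m}\to0$. The formula also shows that changing each grid value by at most $\epsilon$ changes the polynomial by at most $(2N)^m\epsilon$ in $C^m$.

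The functions $f_n$ are uniformly Lipschitz for large $n$. Each estimated grid value therefore has mean absolute error $O(n^{-c}+M^{-1/2}\log n+n^{-1})$, which tends to zero faster than any negative power of $\log n$. There are $2(N+1)^p$ grid values. Hence $\epsilon_n:=\|\tilde g-f_n\|_{C^m}\to0$ in probability under $f_n$.

For some $r_0>0$ and all large $n$, $\mathcal F$ contains the closed $C^m$ ball of radius $r_0$ around $f_n$. If $\epsilon_n<r_0$, then $\hat g=\tilde g$. The two points in the definition of $\Lambda(f_n,\tilde g)$ lie within $\lambda\epsilon_n/(\lambda-1)$ of $f_n$, so
$$
\Lambda(f_n,\hat g)\le(1-\epsilon_n/r_0)^{-1}.
$$
Thus Theorem 2.2 applies with $\lambda\to1$, $\eta\to0$ and $\tau\to0$, and it gives $Q_\beta(\hat c,f_n)\le(1+o(1))\,\omega(f_n)$. Lemma 2.1(i) completes the proof. ∎
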